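# Covering the Efficient Set of a Convex Quadratic Multiobjective Problem with Few Warm Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving a multicriteria problem means describing its whole efficient set. For $p$ convex quadratic criteria on a polyhedron in $n$ variables, Fliege and Heseler move between weighted sums by an interior-point warm start. They prove that it succeeds if the data change by at most a multiple of the duality gap. We extend this theorem to much larger changes, assuming that each single-criterion problem is strictly primal-dual feasible.

Suppose that $K$ rational maps of degree $D$ together supply, for every weight, a feasible primal-dual pair with gap at most $\varepsilon$. Then the weights split into $K\cdot O(n^2D\Lambda)^{p-1}$ cells, within which every warm start from a well-centered point with gap of order $\varepsilon$ succeeds. Here $\Lambda$ is logarithmic in $(n+p)/\varepsilon$ and in the scale of the problem. An algorithm that does not know the maps serves all weights from that many stored points. For fixed $p$, this number is optimal on every instance up to a factor polynomial in $n$ and $\Lambda$. For two criteria the algorithm stores $O(K\sqrt n\,\Lambda)$ points, where $K$ is the size of any finite $\varepsilon$-approximation or, if one criterion is linear, the number of pieces of any polygonal one.

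## 1 Introduction

When several objectives conflict, as risk and return do in portfolio selection, a decision maker needs an overview of all efficient compromises. In the convex case this amounts to minimizing a weighted sum of the objectives for every choice of weights. These scalar problems resemble each other, so work done for one should be reused for others. This paper asks how few of them have to be solved.

Fliege and Heseler [7], building on Yıldırım and Wright [18], transfer an interior-point iterate to a new weight by solving one linear system. Their main result, [7, Theorem 4.7], guarantees success if the perturbation is at most the duality gap times a constant involving several condition numbers. Covering all weights at gap $\varepsilon$ in this way takes, in general, on the order of $\varepsilon^{-(p-1)}$ points. Fliege [6] treats general convex criteria, and Bergou et al. [4] treat strongly convex ones on a uniform grid. Gondzio and Grothey [11] and Harish [12] give further conditions on the size of a single perturbation. That the step can do much more is suggested by Yıldırım and Todd [17]. For nondegenerate linear programs, they relate its range, as the gap tends to zero, to the range of validity of the optimal basis.

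Two other approaches are common. Finite approximations need $O(\varepsilon^{-1/2})$ points for two criteria, and in general no fewer [9]. Daskalakis et al. [5] compare the number of scalar problems solved by the chord algorithm with the size of the best approximation in the image space. Parametric active-set methods [13, 3] compute the exact solution piece by piece, but there may be exponentially many pieces [14, 8].

We show that warm starts compete with every piecewise rational description of primal-dual $\varepsilon$-solutions, exact or approximate. For fixed $p$ and strictly feasible problems, the number of stored points exceeds the number of pieces by a factor polynomial in $n$, the degree, and $\Lambda$. This factor contains no condition number, and no nondegeneracy is assumed. In particular, each fixed problem needs $O(\ln^{p-1}(1/\varepsilon))$ points, with a constant that may be exponential in $n$. The exponent $p-1$ is sharp.

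The model for such a statement is the work of Allamigeon et al. [1]. For a single linear program, they compare an interior-point method with every piecewise linear curve near the central path. We know of no earlier result of this kind for warm starts. Our bounds count warm starts, not arithmetic operations.

Section 2 introduces the problem and the descriptions with which we compete. Section 3 derives the new warm-start criterion and the main result, Theorem 3.5. Section 4 turns it into an algorithm and sharpens the estimate for two criteria.

## 2 The Multiobjective Problem

### 2.1 Weighted Sums

Let $p\ge2$ and
$$f_k(x)=\tfrac12x^TQ_kx+c_k^Tx\quad(k=1,\dots,p),\qquad G=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.$$
The $Q_k$ are symmetric positive semidefinite, and $A\in\mathbb R^{m\times n}$ has full row rank. For a weight in $Z=\{z\in\mathbb R^p\mid z\ge0,\ \sum_kz_k=1\}$, put $f_z=\sum z_kf_k$, $Q(z)=\sum z_kQ_k$ and $c(z)=\sum z_kc_k$. A point $x\in G$ is an *$\varepsilon$-solution* for $z$ if $f_z(x)\le\min_Gf_z+\varepsilon$. See [7, Section 2.2] for the relation between weighted sums and the efficient set.

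We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_Q^2=h^TQh$, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $e=(1,\dots,1)^T$. The multiplier of $Ax=b$ is suppressed. Thus the primal-dual equations and the feasible pairs are
$$\mathcal A(z)=\{(x,s)\mid Ax=b,\ s-Q(z)x-c(z)\in\operatorname{im}A^T\},\qquad\Omega(z)=\mathcal A(z)\cap\mathbb R^{2n}_+ .$$
The *gap* of $w=(x,s)$ is $x^Ts$. The wide neighborhood $\mathcal N(\gamma,z)$ consists of the positive $w\in\Omega(z)$ with $x_is_i\ge\gamma x^Ts/n$ for all $i$.

For $(x,s),(\bar x,\bar s)\in\mathcal A(z)$ and $Ax'=b$ we have
$$(x-\bar x)^T(s-\bar s)=\|x-\bar x\|_{Q(z)}^2,\tag{1}$$
$$f_z(x')-f_z(x)=s^T(x'-x)+\tfrac12\|x'-x\|_{Q(z)}^2.\tag{2}$$

Throughout we make the following assumption.

**Assumption.** For each unit vector $e_k\in Z$, the set $\Omega(e_k)$ contains a positive point.

### 2.2 Certificates and Charts

Fix $\varepsilon>0$. A *certificate* for $z$ is a pair $(x,s)\in\Omega(z)$ with gap at most $\varepsilon$. By (2), its primal part is an $\varepsilon$-solution.

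**Lemma 2.1** *There are a vector $v>0$ and a number $R\ge\varepsilon$ such that*

1. *$x_i\le v_i$ and $s_i\le R/v_i$ for all $i$ and all certificates of all weights;*
2. *$h^TQ_kh\le R$ for all $k$ whenever $Ah=0$ and $|h|\le v$.*

*If $G$ is bounded and every $f_k$ varies on $G$ by at most $R_0$, one can take $R=2n^2R_0+\varepsilon$.*

**Proof:** Let $(x^k,s^k)\in\Omega(e_k)$ be positive. By (2), $f_k(x)\ge f_k(x^k)+(s^k)^T(x-x^k)$ on $G$. Hence $f_z(x)\ge\kappa\|x\|_1-\kappa'$ on $G$, with $\kappa>0$ and $\kappa'$ independent of $z$. A certificate satisfies
$$s^Tx'\le\varepsilon+f_z(x')-f_z(x)\qquad(x'\in G).\tag{3}$$
Taking $x'=x^1>0$ bounds $x$ and $s$ uniformly, so $v$ and $R$ exist.

For bounded $G$, let $v_i=\max_Gx_i$. Then (3) gives $s_iv_i\le\varepsilon+R_0$. The average $x^c$ of $n$ points attaining these maxima satisfies $x^c\ge v/n$. So $x^c\pm h/n\in G$ for $h$ as in part 2, and
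$$h^TQ_kh/n^2=f_k(x^c+h/n)+f_k(x^c-h/n)-2f_k(x^c)\le2R_0.\qquad\square$$

The growth estimate in this proof also shows that every weight has an optimal pair and a central path. We fix $v$ and $R$, which remain valid for all smaller $\varepsilon$, and put
$$\zeta=\frac{\varepsilon}{(n+p)R},\qquad\Lambda=\ln\frac1\zeta .$$

**Definition 2.2** A *chart of degree $D\ge1$* is a map $z\mapsto(P_1(z),\dots,P_{2n}(z))/P_0(z)$, where the $P_i$ are real polynomials of degree at most $D$. It *serves* $z$ if $P_0(z)\ne0$ and its value is a certificate for $z$. The least number of charts of degree $D$ that together serve all of $Z$ is denoted by $K(\varepsilon,D)$.

Nothing is required of a chart at the weights that it does not serve.

Let the columns of $V$ be a basis of $\ker A$. Then $\mathcal A(z)$ is the solution set of the $n$ independent equations
$$Ax=b,\qquad V^Ts-V^TQ(z)x=V^Tc(z).\tag{4}$$
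Let $K_0$ be the least number of bases of (4), that is, choices of $n$ of its $2n$ columns, such that for each weight one of them yields an optimal pair.

**Lemma 2.3** *For every $\varepsilon>0$ we have $K(\varepsilon,n)\le K_0\le4^n$.*

**Proof:** An optimal pair lies in a face of the pointed polyhedron $\Omega(z)$ on which $x^Ts=0$. A vertex of this face is a basic solution of (4), so $K_0\le\binom{2n}{n}$. The rows of (4) are affine in $z$. By Cramer's rule, each basis therefore defines a chart of degree $n$. $\square$

## 3 A Warm-Start Criterion

### 3.1 The Step

Let $w=(x,s)\in\Omega(z)$ be positive, and let $\tilde z$ be a new weight. Write $Q=Q(z)$, $\tilde Q=Q(\tilde z)$, $\Delta Q=\tilde Q-Q$ and $\Delta c=c(\tilde z)-c(z)$. The warm start of [7, (23)] is the point $\tilde w=(\tilde x,\tilde s)\in\mathcal A(\tilde z)$ with $S(\tilde x-x)+X(\tilde s-s)=0$. Equivalently,
$$\tilde x=x+Xu,\qquad\tilde s=s-Su,$$
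where $u=u(w,\tilde z)$ solves
$$AXu=0,\qquad V^T(S+\tilde QX)u=V^T\bigl(s-\tilde Qx-c(\tilde z)\bigr).\tag{5}$$
A solution of the homogeneous system satisfies $u^TXSu+\|Xu\|_{\tilde Q}^2=0$, so (5) is nonsingular.

**Lemma 3.1** *The map $\tilde z\mapsto\tilde w$ is a chart of degree $n$. If $w\in\mathcal N(\gamma_0,z)$ and $\|u\|\le\eta<1$, then $\tilde w\in\mathcal N((1-\eta^2)\gamma_0,\tilde z)$ and $\tilde x^T\tilde s\le x^Ts$.*

**Proof:** For the first claim, apply Cramer's rule to (5). The second follows from $\tilde w>0$ and $\tilde x_i\tilde s_i=x_is_i(1-u_i^2)$. $\square$

Let $\mu=x^Ts/n$, $0<\gamma<\gamma_0<1$ and $\theta=\gamma/\gamma_0$. Theorem 4.7 of [7] states that $w\in\mathcal N(\gamma_0,z)$ implies $\tilde w\in\mathcal N(\gamma,\tilde z)$, provided that
$$\mu\ge\frac{2\sqrt n\,\psi(A)\,\xi C(d)}{\gamma_0(1-\theta)}\Bigl(C(d)+\frac q{\rho(d)}\Bigr)\max\{\|\Delta c\|_\infty,\|\Delta Q\|_\infty\}.\tag{6}$$
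Here $\psi(A)\ge1$ and $C(d)\ge1$ are condition numbers of the data $d$, and $\rho(d)$ is the distance to ill-posedness. The constants $\xi>1$ and $q$ satisfy $\|x\|\le\xi C(d)$ and $|c(z)^Tx+x^TQx|\le q$.

### 3.2 When the Step Succeeds

We compare the step with an arbitrary pair of reference points, one for each weight. They occur only in the analysis.

**Lemma 3.2** *Let $(\bar x,\bar s)\in\mathcal A(z)$ and $(\bar x+\Delta\bar x,\bar s+\Delta\bar s)\in\mathcal A(\tilde z)$. Put $y=x-\bar x$ and $h=Xu-\Delta\bar x$. Then*
$$\sum_ix_is_iu_i^2+\|h\|_{\tilde Q}^2=u^T(S\Delta\bar x-X\Delta\bar s)+\Delta\bar x^T\Delta\bar s-h^T\Delta Q\,y.\tag{7}$$

**Proof:** Modulo $\operatorname{im}A^T$ we have $s-\bar s\equiv Qy$ and $\tilde s-\bar s-\Delta\bar s\equiv\tilde Q(y+h)$. Subtraction gives
$$-Su-\Delta\bar s\equiv\tilde Qh+\Delta Q\,y.$$
Multiply by $h\in\ker A$ and expand the left-hand side. $\square$

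The simplest reference points give an elementary estimate, of the kind familiar from [11, 18].

**Corollary 3.3** *Let $g=\Delta c+\Delta Qx$ and $\mu_{\min}=\min_ix_is_i$. Then $\mu_{\min}\|u\|\le\|Xg\|$. If $w$ is a certificate, then also*
$$\mu_{\min}\|u\|\le(n+1)R\,\|\tilde z-z\|_1.\tag{8}$$

**Proof:** Take $(x,s)$ and $(x,s+g)$ as reference points. Then (7) gives $\mu_{\min}\|u\|^2\le-(Xu)^Tg$, which proves the first claim.

For the second, note that $g=\sum_k(\tilde z_k-z_k)\nabla f_k(x)$. Let $(x^k,s^k)$ be a certificate for $e_k$. Since $Xu\in\ker A$,
$$(Xu)^T\nabla f_k(x)=(Xu)^Ts^k+(Xu)^TQ_k(x-x^k).$$
We have $|Xu|\le\|u\|v$ and $|x-x^k|\le v$. By Lemma 2.1, the two terms are at most $nR\|u\|$ and $R\|u\|$ in modulus. $\square$

This already contains [7, Theorem 4.7]. Indeed, [7, Lemma 4.4] gives $\|x\|\le C(d)+q/\rho(d)$, so (6) implies
$$\|Xg\|\le\frac{\gamma_0(1-\theta)\mu}{\sqrt n\,\psi(A)}.$$
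By Lemma 3.1 and Corollary 3.3, the weaker condition $\|Xg\|\le\gamma_0\mu\sqrt{1-\theta}$ suffices. It is still proportional to the gap, however. To escape this we use other certificates as reference points.

The *scaled coordinates* of a certificate $(\bar x,\bar s)$ for $z$ are the $2n+p$ numbers
$$\bar x_i/v_i,\qquad\bar s_iv_i/R,\qquad z_k.$$
They lie in $[0,1]$.

**Theorem 3.4** *Let $0<\delta\le1/2$. Suppose that $z$ and $\tilde z$ have certificates whose corresponding scaled coordinates $a$ and $\tilde a$ all satisfy*
$$|\tilde a-a|\le\delta(a+\zeta).\tag{9}$$
*Then every $w\in\mathcal N(\gamma_0,z)$ with $\varepsilon/4\le x^Ts\le\varepsilon$ satisfies*
$$\|u(w,\tilde z)\|\le36n\delta/\gamma_0.$$

**Proof:** Scaling the variables and the objectives does not change $u$. So assume $v=e$ and $R=1$, which gives $n\zeta\le\varepsilon$ and $p\zeta\le\varepsilon$. Use the two certificates as reference points in (7). Since $w$ is also a certificate for $z$, equation (1) yields
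$$s^T\bar x+x^T\bar s+\|y\|_Q^2=x^Ts+\bar x^T\bar s\le2\varepsilon.$$
By (9), the first two terms on the right of (7) satisfy
$$|u^T(S\Delta\bar x-X\Delta\bar s)|\le\delta\|u\|\,(s^T\bar x+x^T\bar s+2n\zeta)\le4\varepsilon\delta\|u\|,$$
$$|\Delta\bar x^T\Delta\bar s|\le\delta^2\sum_i(\bar x_i+\zeta)(\bar s_i+\zeta)\le4\varepsilon\delta^2.$$

For the third term put $H=\sum_k(z_k+\zeta)Q_k$. Then (9) and the Cauchy–Schwarz inequality give $|h^T\Delta Q\,y|\le\delta\|h\|_H\|y\|_H$. Both $y$ and $h$ lie in $\ker A$, with $\|y\|_\infty\le1$ and $\|h\|_\infty\le\|u\|+2\delta$. Moreover, $z_k+\zeta\le2(\tilde z_k+\zeta)$. Lemma 2.1 therefore shows that
$$\|y\|_H^2\le2\varepsilon+p\zeta\le3\varepsilon,\qquad\|h\|_H^2\le2\|h\|_{\tilde Q}^2+2\varepsilon(\|u\|+2\delta)^2.$$
Consequently,
$$|h^T\Delta Q\,y|\le\delta\sqrt{6\varepsilon}\,\|h\|_{\tilde Q}+\sqrt6\,\varepsilon\delta(\|u\|+2\delta)\le\|h\|_{\tilde Q}^2+3\varepsilon\delta\|u\|+7\varepsilon\delta^2.$$

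Put $\kappa=4n/\gamma_0\ge4$, so that $x_is_i\ge\varepsilon/\kappa$. Inserting the three estimates into (7) gives
$$\|u\|^2\le7\kappa\delta\|u\|+11\kappa\delta^2.$$
Hence $\|u\|\le7\kappa\delta+\sqrt{11\kappa}\,\delta\le9\kappa\delta$. $\square$

Thus a relative change of order $1/n$ in any certificate is harmless, however small the gap is. The certificate need not be interior or close to $w$.

### 3.3 Counting Estimates

We use Warren's bound [15] in the form given in [10]. If $M\ge r$, then $M$ real polynomials in $r$ variables of degree at most $D$, where $D\ge1$, take at most $(22DM/r)^r$ different sign vectors in $\{-,0,+\}^M$. Below, $C$ denotes an absolute constant.

**Theorem 3.5** *Let $0<\gamma<\gamma_0<1$, $\eta=\sqrt{1-\gamma/\gamma_0}$ and $D\ge1$. The set $Z$ can be partitioned into at most*
$$K(\varepsilon,D)\left(\frac{C\,n^2D\,\Lambda}{\gamma_0\,\eta}\right)^{p-1}\tag{10}$$
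*cells with the following property. If $z$ and $\tilde z$ lie in the same cell, and $w\in\mathcal N(\gamma_0,z)$ has $\varepsilon/4\le x^Ts\le\varepsilon$, then*
$$\|u(w,\tilde z)\|\le\eta,\qquad\tilde w\in\mathcal N(\gamma,\tilde z),\qquad\tilde x^T\tilde s\le\varepsilon.$$

**Proof:** Assume again $v=e$ and $R=1$. Let $\delta=\gamma_0\eta/(36n)$ and define levels
$$\ell_j=\zeta\bigl((1+\delta)^j-1\bigr),\qquad j=0,\dots,J,$$
where $J$ is the first index with $\ell_J>1$. Then $J=O(\Lambda/\delta)$. Since $\ell_{j+1}-\ell_j=\delta(\ell_j+\zeta)$, any two numbers in $[\ell_j,\ell_{j+1})$ satisfy (9).

Take $K(\varepsilon,D)$ charts that serve $Z$, and assign each weight to one that serves it. Group the weights assigned to the chart $(P_1,\dots,P_{2n})/P_0$ by the signs of
$$P_0,\qquad P_i-\ell_jP_0,\qquad z_k-\ell_j\qquad(1\le i\le2n,\ 1\le k\le p,\ 0\le j\le J).$$
These groups are the cells. The signs determine between which levels each scaled coordinate lies. So two weights of a cell have certificates satisfying (9), and Theorem 3.4 and Lemma 3.1 give the stated property.

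On $Z$ we have used $M=1+(2n+p)(J+1)$ polynomials in $p-1$ variables. Since $(2n+p)/(p-1)\le4n$,
$$\frac M{p-1}=O(nJ)=O\!\left(\frac{n^2\Lambda}{\gamma_0\eta}\right).$$
Warren's bound now gives (10). $\square$

Cells may be curved or disconnected, and they include all degenerate weights.

The theorem applies directly when a decision maker requests weights one at a time. Try the stored points first. If all fail, compute a point $w$ as in the theorem by any method, and store it. Each cell causes at most one such cold start, so (10) bounds their number for every sequence of requests.

The power of the logarithm cannot be lowered.

**Proposition 3.6** *For each $p\ge2$ there is a problem with linear criteria, $n=2p-1$, and $K(\varepsilon,1)\le2^{p-1}$ for all $\varepsilon$, that has the following property. Let $0<\gamma<1$ and $\varepsilon<p^{-2}$. Let $w^j\in\mathcal N(\gamma,z^j)$, $j=1,\dots,N$, have gaps at most $\varepsilon$. If for every $\tilde z\in Z$ the warm start from some $w^j$ lies in $\mathcal N(\gamma,\tilde z)$, then*
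$$N\ge\left(\frac{\ln(p^{-2}\varepsilon^{-1})}{\ln(8n^2/\gamma^2)}\right)^{p-1}.$$

**Proof:** Let $r=p-1$, and impose $x_k+x_{r+k}=1$ for $k\le r$ and $x_n=1$. Put $f_p=-(x_1+\dots+x_r)/p$ and $f_k=x_k+f_p$ for $k\le r$. The dual equations are
$$s_k-s_{r+k}=\tau_k:=z_k-1/p.$$
Each sign pattern of $\tau$ has an optimal pair that is affine in $z$, so $K(\varepsilon,1)\le2^r$.

Consider a successful warm start from $(x,s)$. The constraint $x_n=1$ forces $u_n=0$, so $\tilde x^T\tilde s\ge x_ns_n\ge\gamma x^Ts/n$. It follows that
$$x_is_i(1-u_i^2)\ge\gamma^2x^Ts/n^2\qquad\text{for all }i.$$
Hence $1-u_i^2\ge\gamma^2/n^2$ and $\gamma^2/(2n^2)\le\tilde s_i/s_i\le2$.

Every $\tau\in[\varepsilon,p^{-2}]^r$ belongs to a weight. For such a target, the bound on the gap gives $\tilde s_{r+k}=\min\{\tilde s_k,\tilde s_{r+k}\}\le\varepsilon$, so $\tau_k\le\tilde s_k\le2\tau_k$. Therefore
$$\gamma^2s_k/(4n^2)\le\tau_k\le2s_k.$$
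In the coordinates $\ln\tau_k$, one stored point thus serves at most a cube of side $\ln(8n^2/\gamma^2)$. Comparing volumes proves the claim. $\square$

## 4 An Algorithm for the Whole Efficient Set

### 4.1 Any Number of Criteria

From now on let $\mu=\varepsilon/(2n)$. Call a positive $w\in\Omega(z)$ *centered* if $\|Xs/\mu-e\|\le1/10$. A centered point lies in $\mathcal N(4/5,z)$, and its gap lies in $[\varepsilon/4,\varepsilon]$.

> **Algorithm I: Covering by warm starts**
>
> **Initialization:** Choose $z^1\in Z$ and compute a centered point $w^1$ for it. Set $N:=1$.
>
> **Loop:** Put $\Phi_N(z)=\min_{j\le N}\|u(w^j,z)\|$. While $\max_Z\Phi_N>1/4$:
>
> - **Choose a weight:** Select $z^{N+1}$ with $1/8<\Phi_N(z^{N+1})\le1/4$.
> - **Warm start:** Move to $z^{N+1}$ from a point $w^j$ attaining the minimum.
> - **Center:** Take one Newton step for the equations $Xs=\mu e$ within $\mathcal A(z^{N+1})$. Store the result as $w^{N+1}$ and increase $N$.

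A weight as required exists, because $\Phi_N$ is continuous, $\Phi_N(z^1)=0$, and $Z$ is connected. The algorithm uses neither $R$, $D$, nor any comparison chart.

**Theorem 4.1** *Algorithm I terminates, and all stored points are centered. For every $z\in Z$, one warm start from a stored point then gives a certificate in $\mathcal N(3/4,z)$. The number $N$ of stored points satisfies*
$$N\le\min_{D\ge1}\,K(\varepsilon,D)\,(Cn^2D\Lambda)^{p-1}.$$
*In particular:*

1. *$N\le K_0(Cn^3\Lambda)^{p-1}$. Thus $N=O(\ln^{p-1}(1/\varepsilon))$ for each fixed problem.*
2. *Suppose that $N^*$ positive feasible pairs, with any weights and gaps, yield a certificate for every weight by one warm start. Then $N\le N^*(Cn^3\Lambda)^{p-1}$.*

**Proof:** After the warm start, the new point $(x,s)$ satisfies $\|Xs/\mu-e\|\le0.1+1.1/16\le1/5$.

The centering estimate is standard [16]. The Newton step obeys $S\Delta x+X\Delta s=\mu e-Xs$, and $\Delta x^T\Delta s\ge0$ by (1). Put $\alpha=(X^{-1}S)^{1/2}\Delta x$ and $\beta=(XS^{-1})^{1/2}\Delta s$. Then
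$$\|\alpha\|^2+\|\beta\|^2\le\|\alpha+\beta\|^2\le\frac{(\mu/5)^2}{4\mu/5}=\frac\mu{20}.$$
Every coordinate therefore changes by at most a quarter of its value. The new residual $(\alpha_i\beta_i)_i$ has norm at most $\mu/40$, so $w^{N+1}$ is centered.

Apply Theorem 3.5 with $\gamma_0=4/5$ and $\eta=1/8$. Since $\Phi_N(z^{N+1})>1/8$, no two stored weights share a cell. This proves termination and the bound. At termination $\Phi_N\le1/4$ on $Z$, and Lemma 3.1 gives the certificates.

Part 1 follows from Lemma 2.3. Part 2 follows because $K(\varepsilon,n)\le N^*$ by Lemma 3.1. $\square$

The comparison in part 2 is made at the same accuracy $\varepsilon$. It extends to any scheme whose certificates are rational functions of the weight of bounded degree, such as Taylor or Padé predictors, with that degree in the role of $D$.

Each stored point after the first costs two Newton systems. The search for the next weight is not included in this count. The functions $\|u(w^j,\cdot)\|^2$ are rational of degree at most $2n$, so this search is a semialgebraic problem in $p-1$ variables. For fixed $p$, a solution, represented by real algebraic numbers, can be found with a number of arithmetic operations polynomial in $n$ and $N$ [2]. For $p=2$ it is a univariate root search.

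### 4.2 Two Criteria

For $p=2$ we obtain a smaller factor, and the competing approximation need not come with dual solutions. Let $(x(z),s(z))$ be the central point, defined by $x_is_i=\mu$ for all $i$. It is smooth in $z$ by the implicit function theorem.

**Lemma 4.2** *Let $w$ be centered for $z$, and let $\delta=1/64$. Suppose that $\|\ln x(\tilde z)-\ln x(z)\|\le\delta$ and $|\tilde z_k-z_k|\le\delta\tilde z_k$ for all $k$. Then $\|u(w,\tilde z)\|\le1/8$.*

**Proof:** Use the two central points as reference points in (7). Put $\alpha_i=x_i/x_i(z)$ and $\beta_i=s_i/s_i(z)$. Then $\alpha_i\beta_i=1+\omega_i$ with $\|\omega\|\le1/10$. By (1),
$$\|y\|_Q^2=\mu\sum_i(\alpha_i-1)(\beta_i-1),\qquad(\alpha_i-1)(\beta_i-1)\le(\sqrt{\alpha_i\beta_i}-1)^2\le\omega_i^2.$$
So $\|y\|_Q^2\le\mu/100$. As the sum is nonnegative, each summand is at least $-1/100$, whence $\alpha_i+\beta_i\le3$.

With $\delta_i=|\ln x_i(\tilde z)-\ln x_i(z)|$ we obtain
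$$s_i|\Delta\bar x_i|+x_i|\Delta\bar s_i|\le2\delta_i\mu(\alpha_i+\beta_i)\le6\mu\delta_i.$$
Also $\Delta\bar x^T\Delta\bar s\le0$, since $x_i(z)s_i(z)$ is constant. Finally, $\tilde Q\preceq2Q$ gives
$$|h^T\Delta Q\,y|\le\delta\|h\|_{\tilde Q}\|y\|_{\tilde Q}\le\|h\|_{\tilde Q}^2+\delta^2\mu/200.$$
Thus (7) yields $0.9\|u\|^2\le6\delta\|u\|+\delta^2/200$, and so $\|u\|\le7\delta$. $\square$

We identify $t\in[0,1]$ with the weight $(1-t,t)$. Dots denote derivatives in $t$.

**Lemma 4.3** *Let $I\subset[0,1]$ be an open interval, and let $\varrho(t)$ be the distance from $t$ to its nearer end. For $t\in I$, let $\bar x(t)$ be an $\varepsilon$-solution for $t$. Suppose that $(1-t)\bar x(t)$ and $g(t)=\nabla f_t(\bar x(t))$ are affine in $t$. If $J\subset I$ is a closed interval with $|J|\le\min_J\varrho/64$, then the curve $\ln x(t)$, $t\in J$, has length at most $\sqrt n$.*

**Proof:** Note that $\varrho\le\min\{t,1-t\}$, so $\pm\dot Q\preceq Q/\varrho$. The function $P=(1-t)\bar x$ is affine and nonnegative on $I$, so $|\dot P|\le P/\varrho$ componentwise. From $(1-t)\dot{\bar x}=\dot P+\bar x$ and $(1-t)\ddot{\bar x}=2\dot{\bar x}$ we get
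$$|\dot{\bar x}|\le2\bar x/\varrho,\qquad|\ddot{\bar x}|\le4\bar x/\varrho^2.\tag{11}$$

Write $x=x(t)$, $s=s(t)$ and $y=x-\bar x$. By (2) and the $\varepsilon$-optimality of $\bar x$,
$$s^T\bar x+\tfrac12\|y\|_Q^2=n\mu+f_t(\bar x)-f_t(x)\le\tfrac32\varepsilon.\tag{12}$$

Next we bound $\dot g^Ty$. Since $s-g-Qy\in\operatorname{im}A^T$, we have $g(t)^Ty=s^Ty-\|y\|_Q^2\le\varepsilon/2$. Let $t'=t\pm\varrho/2$. Then $P(t')\ge P(t)/2$ and $1-t'\le\frac32(1-t)$. Hence $\bar x(t')\ge\bar x(t)/3$, and $\bar x(t')+y/3\in G$. Using the $\varepsilon$-optimality of $\bar x(t')$, the bound $Q(t')\preceq\frac32Q(t)$, and (12), we find
$$-\varepsilon\le\tfrac13g(t')^Ty+\tfrac1{18}\|y\|_{Q(t')}^2\le\tfrac13g(t')^Ty+\tfrac14\varepsilon.$$
As $g$ is affine and both signs are allowed, $|\dot g^Ty|\le9\varepsilon/\varrho$. Together with (11) and (12), this shows that
$$\Gamma:=\dot{\bar x}^Ts+\dot g^Ty\qquad\text{satisfies}\qquad|\Gamma|\le12\varepsilon/\varrho.$$

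Now differentiate the relation $s-g-Qy\in\operatorname{im}A^T$ and multiply by $\dot y\in\ker A$. With $\dot x^T\dot s=-\mu\|X^{-1}\dot x\|^2$ and $\ddot g=0$, this gives
$$\begin{aligned}\mu\|X^{-1}\dot x\|^2&=-\dot{\bar x}^T\dot s-\dot g^T\dot y-\|\dot y\|_Q^2-\dot y^T\dot Qy\\&\le-\dot\Gamma+\ddot{\bar x}^Ts+\frac{\|y\|_Q^2}{4\varrho^2}\le-\dot\Gamma+\frac{7\varepsilon}{\varrho^2}.\end{aligned}$$
Put $\varrho_J=\min_J\varrho$. Integration yields
$$\int_J\|X^{-1}\dot x\|^2\,dt\le\frac{25\varepsilon}{\mu\varrho_J}=\frac{50n}{\varrho_J}.$$
By the Cauchy–Schwarz inequality, the length is at most $\sqrt{50n/64}$. $\square$

**Theorem 4.4** *Let $p=2$, and suppose that one of the following holds.*

1. *Some set of $K$ points of $G$ contains an $\varepsilon$-solution for every weight.*
2. *The criterion $f_2$ is linear, and $[0,1]$ is a union of $K$ intervals. For each interval, some line segment in $G$ contains an $\varepsilon$-solution for every weight of that interval.*

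*Then Algorithm I stores $O(K\sqrt n\,\Lambda)$ points.*

**Proof:** We first cover $[0,1]$ by at most $3K$ closed intervals whose interiors are empty or satisfy the hypotheses of Lemma 4.3.

In case 1, the function $t\mapsto\min_Gf_t$ is concave. Hence the weights for which a given point is an $\varepsilon$-solution form an interval, and we take $\bar x$ constant on it.

In case 2, let $\bar x(t)$ minimize $f_t$ on the segment $\{a+\theta d\mid0\le\theta\le1\}$. If $d^TQ_1d=0$, an endpoint is optimal, which gives at most two constant pieces. Otherwise the optimal $\theta$ has the form $\theta_0+\theta_1t/(1-t)$, truncated to $[0,1]$. This gives at most three pieces. On each, $(1-t)\bar x(t)$ is affine, and so is $g(t)=Q_1(1-t)\bar x(t)+c(t)$.

Fix one of these intervals, and put $\varrho_0=\mu/(20(n+1)R)$. Its points with $\varrho\le\varrho_0$ lie in two intervals of length at most $\varrho_0$. Within either of them, (8) gives $\|u\|\le1/9$ for every centered point.

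The remainder is covered by $O(\ln(1/\varrho_0))=O(\Lambda)$ intervals $J$ as in Lemma 4.3, with lengths growing geometrically away from the ends. Each $J$ splits into $O(\sqrt n)$ parts on which $\ln x(t)$ has length at most $1/64$. On $J$ we have $|J|\le\min\{t,1-t\}/64$. So Lemma 4.2 gives $\|u\|\le1/8$ within each part.

Altogether there are $O(K\sqrt n\,\Lambda)$ parts. By the selection rule, each contains at most one stored weight. $\square$

Case 2 includes the Markowitz model, for which the critical line algorithm [13] supplies admissible segments. The bound can also be far smaller than both the exact number of pieces and the size of any finite approximation. For example, take $f_1=x_1^2$ and $f_2=-x_1$ on $[0,1]$. Add, in separate variables, any bounded and strictly feasible linear bicriteria problem, scaled so that its criteria vary by at most $\varepsilon$. The exact solution may then have exponentially many pieces [14], and a finite approximation needs $\Omega(\varepsilon^{-1/2})$ points. Case 2 holds with $K=1$, so Algorithm I stores $O(\sqrt n\ln(n/\varepsilon))$ points.

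We have not shown that the powers of $n$ in Theorems 4.1 and 4.4 are optimal.
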